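\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the convex cell theorem for binary input continuous output channels under quantized-output constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a channel with a binary input $X$ and a real output $Y$ that has a density, and let $Y$ be quantized to one of $N$ values $Z$. A theorem of Nguyen and Nguyen says that any quantizer can be replaced by one whose cells are intervals of the posterior $r_y=P(X=x_1\mid Y=y)$, without changing the distribution of $Z$ or decreasing $I(X;Z)$. If the posterior has an atom at a threshold, the cells that meet there must be allowed to share it. We prove the theorem for all $N$ at once from one pointwise inequality. The logarithmic loss of each centroid is a line in $r_y$, and we shift these lines vertically until neighbors cross at the new thresholds. The new quantizer then always picks a lowest line, and the shifts cancel on average. No exchange argument, induction on $N$ or majorization inequality is needed.
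\end{abstract}

\section{Introduction}
Quantizers that preserve mutual information are used to construct polar codes \cite{tal} and to decode LDPC codes \cite{romero}. For a discrete channel with binary input, Kurkoski and Yagi \cite{ky} showed that some optimal quantizer has cells that are intervals of the posterior, and found it by dynamic programming. In many applications the distribution of the quantized output is also constrained. Entropy is the usual example, both in source coding \cite{clg}, \cite{gl} and in the deterministic information bottleneck \cite{ss}.

Nguyen and Nguyen \cite[Theorem 2]{nn} treated all such constraints together for binary input continuous output channels. Their theorem replaces any quantizer by a \textit{convex cell quantizer} with the same output probabilities and at least as much mutual information. They argue by exchanging mass between two cells, and then by induction on the number of cells. The most direct alternative we know is due to Xu \cite{xu}, who proves the analogous result for squared error by a method that also adapts to mutual information. Xu compares weighted partial sums of the old and new centroids, and then applies the weighted majorization inequality of Fuchs \cite{fuchs}.

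In this paper, we first construct a convex cell quantizer with the required probabilities, splitting ties in the posterior where necessary. We then observe that it is a nearest neighbor rule for \textit{every} ordered codebook in $(0,1)$, once a suitable constant is added to the cost of each codeword. Using the old centroids as the codebook proves the theorem. Finally, we show that splitting ties cannot always be avoided, and compare the proof with the earlier ones.

The devices we use are classical. Changing the cells while the codebook is held fixed is Lloyd's step \cite{lloyd}, and nearest neighbor rules with additive constants appear in \cite{clg}. The cancellation of these constants between partitions with equal masses is the easy half of Kantorovich duality, used for least-squares clustering in \cite{aha}. The inequality it gives for a fixed codebook is a case of the optimality of monotone couplings; see \cite{css} and \cite[Theorem 3.2]{pv}. Our contribution is the short route to the theorem of \cite{nn} that comes from reading the constants off the thresholds. None of these results is assumed.

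\section{Problem Formulation}
The input $X$ takes the values $x_1,x_2$ with probabilities $p_{x_1},p_{x_2}$. Given $X=x_j$, the output $Y\in\mathbf{R}$ has density $\phi_j$. A quantizer is a measurable map $Q:\mathbf{R}\to\{1,\dots,N\}$. Its cells are $z_i=Q^{-1}(i)$, its output is $Z=Q(Y)$, and $p_Z=(p_{z_1},\dots,p_{z_N})$ is the distribution of $Z$.

For an arbitrary real function $C$ and a weight $\beta\ge0$, the design problem is
\begin{equation}
\label{eq:problem}
\sup_Q\ \beta I(X;Z)-C(p_Z).
\end{equation}
One may also maximize $I(X;Z)$ subject to a bound on $C(p_Z)$. In both problems, nothing is lost by a replacement that preserves $p_Z$ and does not decrease $I(X;Z)$. An output of probability zero can stay unused in the replacement, so we assume that every $p_{z_i}$ is positive.

\section{Preliminaries}
\subsection{Notations and definitions}
We mostly keep the notation of \cite{nn}.
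\begin{enumerate}
\item $\mu$ is the distribution of $Y$. It has density $p_{x_1}\phi_1+p_{x_2}\phi_2$.
\item $r_y=p_{x_1}\phi_1(y)/(p_{x_1}\phi_1(y)+p_{x_2}\phi_2(y))$ is the posterior probability of $x_1$. Where the denominator vanishes, we set $r_y=1/2$.
\item For $a,r\in[0,1]$, the logarithmic loss is
\[
\ell_a(r)=-r\log a-(1-r)\log(1-a),
\]
with $0\log0=0$. The binary entropy is $H_b(r)=\ell_r(r)$.
\item $D(r\|a)=\ell_a(r)-H_b(r)$ is the Kullback--Leibler divergence of $[r,1-r]$ from $[a,1-a]$. It is nonnegative, and vanishes exactly when $a=r$.
\end{enumerate}

\begin{definition}
\label{def:cell}
\textbf{Convex cell quantizer.} We call $Q$ a \textit{convex cell quantizer} if there are thresholds $0=h_0\le h_1\le\dots\le h_N=1$ such that
\begin{equation}
\label{eq:cell}
h_{i-1}\le r_y\le h_i\quad\text{for all } y\in z_i .
\end{equation}
It is \textit{half-open} if the thresholds are distinct and $Q(y)=i$ whenever $h_{i-1}\le r_y<h_i$.
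\end{definition}

Condition (\ref{eq:cell}) says that $z_1\le\dots\le z_N$ in the set order of \cite[Definition 6]{nn}. The half-open form is that of \cite[Definition 1]{nn}. Section \ref{sec:ties} discusses the difference.

\begin{definition}
\label{def:dist}
\textbf{Centroid and distortion.} The \textit{centroid} $c_i$ of $z_i$ is the value $a\in[0,1]$ that minimizes $\int_{z_i}D(r_y\|a)\,d\mu$. The \textit{distortion} of $Q$ is
\begin{equation}
\label{eq:dist}
D(Q)=\min_{a_1,\dots,a_N}\int D(r_y\|a_{Q(y)})\,d\mu ,
\end{equation}
where the minimum is attained at $a_i=c_i$.
\end{definition}

\subsection{Mutual information and Kullback--Leibler distortion}
We recall the standard link between the two criteria \cite{zk}. The mean of $r_y$ over $z_i$ is $m_i=P(X=x_1\mid Z=i)$, so $\int_{z_i}\ell_a(r_y)\,d\mu=p_{z_i}\ell_a(m_i)$. This is least at $a=m_i$, where it equals $p_{z_i}H_b(m_i)$. Hence $c_i=m_i$ and
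\begin{equation}
\label{eq:mi}
D(Q)=H(X|Z)-H(X|Y)=I(X;Y)-I(X;Z).
\end{equation}
A smaller distortion therefore means a larger $I(X;Z)$.

\section{Optimal quantizer's structure}
We first check that the replacement quantizer exists, and then prove that it is at least as good as the original.

\subsection{Convex cells with given quantized-output probabilities}
The construction sorts the points $y$ by $r_y$, breaks ties by $y$, and cuts at the required probabilities.

\begin{lemma}
\label{lem:exist}
For any positive $p_1,\dots,p_N$ with sum $1$, there is a convex cell quantizer whose $i$th cell has probability $p_i$ for every $i$. If the distribution of $r_Y$ has no atoms, it can be taken half-open.
\end{lemma}

\begin{proof}
For $0<i<N$, put $s_i=p_1+\dots+p_i$ and let $h_i$ be the least $h$ with $\mu(r_y\le h)\ge s_i$. Then $\mu(r_y<h_i)\le s_i$. Since $\mu$ has a density, the intermediate value theorem gives $u_i\in[-\infty,\infty]$ such that
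\[
S_i=\{y:r_y<h_i\}\cup\{y:r_y=h_i,\ y\le u_i\}
\]
has probability $s_i$. These sets are initial segments for the lexicographic order on $(r_y,y)$, and their probabilities increase, so $S_i\subset S_{i+1}$. With $S_0=\emptyset$ and $S_N=\mathbf{R}$, the cells $S_i\setminus S_{i-1}$ have probabilities $p_i$ and satisfy (\ref{eq:cell}).

If $r_Y$ has no atoms, then $p_i>0$ forces $h_{i-1}<h_i$. Moving each null set $\{r_y=h_i\}$, $0<i<N$, to cell $i+1$ gives the half-open form.
\end{proof}

\subsection{Optimal structure for any number of quantized outputs}
The following is Theorem 2 of \cite{nn}, with equal centroids also allowed. The case $N=2$ is Theorem 1 of \cite{nn}.

\begin{theorem}
\label{thm:main}
Let $Q$ be a quantizer whose cells $z_1,\dots,z_N$ have positive probabilities and are numbered so that $c_1\le\dots\le c_N$. There is a convex cell quantizer $\bar Q$ with cells $\bar z_1,\dots,\bar z_N$ such that $p_{\bar z_i}=p_{z_i}$ for all $i$. It can be taken half-open if $r_Y$ has no atoms. Every convex cell quantizer $\bar Q$ with these probabilities satisfies
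\[
D(\bar Q)\le D(Q),
\]
or equivalently $I(X;\bar Q(Y))\ge I(X;Q(Y))$.
\end{theorem}

\begin{proof}
Existence is Lemma \ref{lem:exist}. Let $h_0,\dots,h_N$ be the thresholds of $\bar Q$, and take any $0<a_1\le\dots\le a_N<1$.

The function $\ell_{a_i}$ is a line of slope $\log\frac{1-a_i}{a_i}$, which is nonincreasing in $i$. Choose constants $\lambda_1=0,\lambda_2,\dots,\lambda_N$ in turn so that the shifted lines $L_i=\ell_{a_i}+\lambda_i$ satisfy $L_{i+1}(h_i)=L_i(h_i)$. Then $L_{i+1}(r)\le L_i(r)$ for $r\ge h_i$, and $L_{i+1}(r)\ge L_i(r)$ for $r\le h_i$. So for $h_{i-1}\le r\le h_i$,
\begin{equation}
\label{eq:lowest}
L_1(r)\ge\dots\ge L_i(r)\le\dots\le L_N(r).
\end{equation}
Thus $\bar Q$ always picks a lowest line, and in particular
\[
L_{\bar Q(y)}(r_y)\le L_{Q(y)}(r_y)\quad\text{for every } y.
\]
Subtract $H_b(r_y)$ and integrate. The shifts contribute $\sum_i p_{z_i}\lambda_i$ to each side and cancel. Together with (\ref{eq:dist}), this gives
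\begin{equation}
\label{eq:main}
D(\bar Q)\le\int\! D(r_y\|a_{\bar Q(y)})\,d\mu\le\int\! D(r_y\|a_{Q(y)})\,d\mu .
\end{equation}
If all the centroids lie in $(0,1)$, take $a_i=c_i$. The right side is then $D(Q)$.

Otherwise take $a_i=(1-2\epsilon)c_i+\epsilon$ with $0<\epsilon<1/2$. Since $a_i\ge(1-2\epsilon)c_i$ and $1-a_i\ge(1-2\epsilon)(1-c_i)$, the right side of (\ref{eq:main}) is at most $D(Q)-\log(1-2\epsilon)$. Let $\epsilon\to0$.
\end{proof}

Given any quantizer, we can number its cells by their centroids, apply Theorem \ref{thm:main}, and restore the original labels. So for every $C$, problem (\ref{eq:problem}) and its constrained version can be restricted to convex cell quantizers followed by a permutation of the outputs. If $C$ is symmetric, the permutation can be omitted.

\section{Discussions}
\subsection{Atoms of the posterior}
\label{sec:ties}
A density for $Y$ does not prevent $r_Y$ from having atoms, and then half-open cells may not suffice. Take equally likely inputs. Let $\phi_1=3/2$ on $[0,1/2)$ and $\phi_1=1/2$ on $[1/2,1]$, and let $\phi_2=2-\phi_1$ on $[0,1]$, with both densities zero elsewhere. Then $Y$ is uniform on $[0,1]$, and $r_Y$ equals $3/4$ or $1/4$, each with probability $1/2$.

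The cells $z_1=[3/4,1]$ and $z_2=\mathbf{R}\setminus z_1$ have probabilities $1/4$ and $3/4$, and centroids $1/4<7/12$. But any cell determined by $r_y$ alone has probability $0$, $1/2$ or $1$. For general densities, the theorem of \cite{nn} must therefore be read with the weak order (\ref{eq:cell}). Whenever a half-open quantizer with the required probabilities does exist, Theorem \ref{thm:main} applies to it.

\subsection{Comparison with earlier proofs}
The argument in \cite{nn} begins with an exchange inequality for two cells. Each inductive step then sorts three times, twice by the induction hypothesis and once by the two-cell result. Each sorting can move the centroids, whose order governs the next sorting. The proof above sorts once and keeps the codebook fixed.

The argument in \cite{xu} first passes to quantiles (Lemma 1 there). An exchange inequality for the union of the first $j$ cells, for each $j$, then gives a weighted majorization between the old and new centroids (Lemma 2). Monotonicity of divided differences and summation by parts turn this into the desired inequality (Lemma 3). In our proof, (\ref{eq:lowest}) replaces both the exchange and the majorization inequality. It uses only the sign of the difference of two lines on each side of their crossing. We never intersect old cells with new ones or compare old centroids with new ones.

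The same lines also work in the setting of \cite{xu}, that of a real source $W$ with no atoms and finite second moment. Indeed, $(w-a_i)^2-w^2$ is a line in $w$ of slope $-2a_i$, which is nonincreasing in $i$ when $a_1\le\dots\le a_N$. Take quantiles of $W$ as thresholds, with $h_0=-\infty$ and $h_N=\infty$, and take the ordered conditional means of the old cells as the $a_i$. Then (\ref{eq:lowest}) and (\ref{eq:main}) show that consecutive intervals with the same probabilities have no larger mean squared error, which is \cite[Lemma 4]{xu}.

\section{Conclusion}
For a binary input channel with output densities, sorting the outputs by their posterior, and splitting ties if necessary, gives a quantizer with the same output distribution and no less mutual information. The reason is that the sorted quantizer minimizes a shifted loss at every point, while the average shift depends only on the output distribution.

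\end{document}
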